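\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Ord}{\mathrm{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Flo}{F_{\mathrm{lo}}}
\newcommand{\Fhi}{F_{\mathrm{hi}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ra}{\mathsf{a}}
\newcommand{\rb}{\mathsf{b}}
\newcommand{\rc}{\mathsf{c}}

\title{Globally Near-Optimal Stackelberg Design of\\ Combinatorial Congestion Games with\\ Bounded-Width Decision Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

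\begin{document}
\maketitle

\begin{abstract}
We study the leader's problem in non-atomic combinatorial congestion games (CCGs): choose a cost function for each resource, within a budget, to minimize the social cost at equilibrium. Existing methods for general CCGs store the strategies in a \emph{zero-suppressed binary decision diagram} (ZDD) and search locally. We show that the \emph{width} $w$ of the ZDD governs the complexity of the global problem. Suppose each resource has finitely many options, whose costs are polynomials of degree at most $p$ with nonnegative coefficients. We compute a design within a factor $1+\eps$ of the global optimum in time $(pw/\eps)^{\Ord(w)}$ times an almost-linear function of the number of options, up to a factor polylogarithmic in the numerical range of the input. Equilibria need not be unique. The same bound holds for single-commodity selfish routing on networks of treewidth $w$, whereas earlier fully polynomial schemes required series-parallel networks. Under the Exponential Time Hypothesis, the exponent of $1/\eps$ in the ZDD bound is optimal up to a constant factor, and time $2^{\mathrm{o}(w)}$ times a polynomial does not suffice for any ratio below $4/3$. For Steiner trees and Hamiltonian cycles, our running time is doubly exponential in the pathwidth of the network, and we prove that this is necessary under the same hypothesis.
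\end{abstract}

\section{Introduction}

In a combinatorial congestion game (CCG), each of infinitely many small players chooses a set of resources, such as a route or a Steiner tree, and a resource becomes more expensive as its load grows. A leader who operates the infrastructure can change the cost functions, for example by adding capacity or closing links, and wants the resulting equilibrium to be cheap. This Stackelberg model is a nonconvex bilevel program. By Braess's paradox, even a free improvement of a resource can make every player worse off.

Sakaue and Nakamura \cite{SN21} made the model accessible for complicated strategy sets. They represent the strategies by a zero-suppressed binary decision diagram (ZDD) \cite{Min93}, differentiate through an equilibrium solver, and run gradient descent. They note that ZDDs are small on networks of constant pathwidth. They also test on a five-edge network whether their method reaches a global optimum, for which they have no guarantee. Masiha et al.\ \cite{MEKT26} later obtained convergence to generalized stationary points with a zeroth-order method. Thus a compact diagram is known to make the \emph{followers'} problem easy. We ask when it lets the \emph{leader} optimize globally.

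\textbf{Our contribution} is an answer in terms of the width $w$ of the diagram. We consider the social-cost objective, finitely many options for each resource, one additive budget, and costs that grow at most like polynomials of degree $p$.
\begin{itemize}
\item We give a deterministic $(1+\eps)$-approximation algorithm for the global optimum (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). It uses $(pw/\eps)^{\Ord(w)}\,n_\Theta^{1+\mathrm{o}(1)}\log^2(2R)$ operations, where $n_\Theta$ is the total number of options and $R$ is the numerical range of the costs. It extends to the two continuous design models used in the experiments of \cite{SN21} (Corollary~\ref{cor:cont}).
\item The same algorithm handles single-commodity selfish routing, with $w$ replaced by the treewidth of the network. This includes budgeted upgrades of edges and the search for the best subnetwork in Braess's paradox.
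\item We prove nearly matching lower bounds for ZDDs under the Exponential Time Hypothesis (Theorem~\ref{thm:lower}). For Steiner trees and Hamiltonian cycles, the two families in the main experiments of \cite{SN21}, a doubly exponential dependence on pathwidth is both sufficient and necessary.
\end{itemize}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $\R_+=[0,\infty)$, and $x_+=\max\{x,0\}$. The incidence vector of $S\subseteq[n]$ is $\mathbf 1_S$. Throughout, $n\ge2$, $0<\eps\le1/2$, and $p\ge1$. We may assume that $p$ and $1/\eps$ are integers.

\subsection{Problem setting}\label{sec:setting}
We describe games with one population. Appendix~\ref{app:asym} treats several populations.

\paragraph{Games and equilibria.}
The resources are $[n]$, the strategies form a nonempty family $\Scal\subseteq2^{[n]}$, and the players have total mass $1$. The possible load vectors form the polytope $\Ccal=\mathrm{conv}\{\mathbf 1_S: S\in\Scal\}\subseteq[0,1]^n$. For prices $\lambda\in\R_+^n$, the cost of a best response is
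\[
\sigma(\lambda)=\min_{y\in\Ccal}\ip{\lambda}{y}.
\]
Each cost function $c_i:\R_+\to\R_+$ is continuous and nondecreasing, and satisfies
\begin{equation}\label{eq:growth}
c_i(\rho x)\le\rho^p c_i(x)\qquad(\rho\ge1,\ x\ge0).
\end{equation}
Polynomials of degree at most $p$ with nonnegative coefficients, including constants, are examples. Write $c(y)=(c_i(y_i))_{i\in[n]}$. A load vector $y\in\Ccal$ is a \emph{(Wardrop) equilibrium} if $\ip{c(y)}{y}=\sigma(c(y))$. Equivalently, it minimizes the convex potential $f(y)=\sum_i\int_0^{y_i}c_i(x)\,\mathrm dx$ over $\Ccal$. The \emph{social cost} $\ip{c(y)}{y}$ is the same at all equilibria. This well-known fact also follows from Lemma~\ref{lem:cert} below.

\paragraph{Stackelberg model.}
Resource $i$ has a finite set $\Theta_i$ of \emph{options}. Option $\theta_i$ has a cost function $c_i(\cdot;\theta_i)$ as above and an \emph{expense} $E_i(\theta_i)\ge0$. A \emph{design} $\theta$ picks one option for each resource, and $F(\theta)$ denotes its social cost at equilibrium. The leader's problem is
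\begin{equation}\label{eq:problem}
\OPT=\min\Bigl\{F(\theta)\ :\ \theta\in\Theta_1\times\dots\times\Theta_n,\ \ E(\theta):=\sum_iE_i(\theta_i)\le B\Bigr\}.
\end{equation}
Closing a resource is modeled by an option with a prohibitive constant cost. A \emph{$\rho$-approximation} is a design with $E(\theta)\le B$ and $F(\theta)\le\rho\cdot\OPT$.

We assume that \eqref{eq:problem} is feasible and that $\OPT>0$. Let $n_\Theta=\sum_i|\Theta_i|$, let $\Fhi=\sum_i\max_{\theta_i}c_i(1;\theta_i)\ge\OPT$, let $\Flo$ be any known positive lower bound on $\OPT$, and put $R=\Fhi/\Flo$. One can always take $\Flo=n^{-p-1}c_{\min}$, where $c_{\min}$ is the least positive value of $c_i(1;\theta_i)$. Indeed, if $F(\theta)>0$, then every strategy contains a resource of positive equilibrium cost. One such resource has load at least $1/n$, and \eqref{eq:growth} gives the bound. Running times count arithmetic operations, comparisons, and evaluations of cost functions.

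\subsection{Related work}

ZDDs were used for computing equilibria of CCGs in \cite{NSY20} and for the leader's problem in \cite{SN21,MEKT26}. Li et al.\ \cite{Li22} developed differentiable local search for routing games. None of these methods bounds the gap to the leader's global optimum.

Global guarantees have been studied for routing. Roughgarden \cite{Rou06} showed that, with affine costs, approximating the best subnetwork within a ratio below $4/3$ is NP-hard. The closest positive result is due to Bhaskar, Ligett, and Schulman \cite{BLS14}. For budgeted capacity improvement, they obtain a ratio equal to the price of anarchy in general, and a fully polynomial approximation scheme on single-commodity series-parallel networks. They also show that exact optimization is NP-hard even for a series of parallel links. Their scheme uses a monotonicity property of series-parallel networks, a class on which Braess's paradox cannot occur \cite{Mil06}. Fotakis et al.\ \cite{FKS12} approximate the best subnetwork when there are few paths and all of them are short. Gairing et al.\ \cite{GHK17} give constant ratios for a model in which the expense is part of the objective.

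Several of our tools are standard. Single-level reformulations through a gap function are classical in network design \cite{MYB01}, and the social cost of approximate equilibria has been studied in its own right, recently in \cite{CJ26}. Trimming a dynamic program goes back to \cite{IK75}. Geometric rounding on graph decompositions was developed by Lampis \cite{Lam14} and by Dreier et al.\ \cite{DGH23}. Bienstock and Mu\~noz \cite{BM18} approximate polynomial programs of bounded treewidth with a tolerance in every constraint. For flow conservation, such errors add up along the network. Maximum spanning trees are used to route residual demands in flow algorithms, e.g., in \cite{She13}. Our main new step is the exchange argument based on Lemmas~\ref{lem:flow} and~\ref{lem:pot}, which preserves flows and distances simultaneously with $\Ord(w)$ short numbers per subproblem. Our lower bounds combine the Braess gadget as used in \cite{Rou06}, the packing of clauses into numbers from \cite{PW10}, and binary indexing of clauses as in \cite{LM17}.

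\section{Global optimization over diagrams}\label{sec:alg}

We work with a model that contains both ZDDs and routing networks. A \emph{diagram} is a loopless digraph $D$ with two distinct vertices $s$ and $t$, in which each arc $e$ has a label in $[n]$ and a weight $\kappa_e\ge0$. Parallel arcs have different labels. The \emph{load} of a walk is the vector whose $i$-th entry is the total weight of its arcs with label $i$, and loads of flows are defined by linearity. The diagram \emph{represents} $\Ccal$ if $\Ccal$ is the convex hull of the loads of its simple $s$--$t$ paths. In that case, $\sigma(\lambda)$ is the $s$--$t$ distance when each arc $e$ with label $i$ has length $\kappa_e\lambda_i$.

A \emph{layout} is a rooted tree with leaf set $[n]$ in which each internal node has two children. For a node $v$, let $D_v$ be the subgraph formed by the arcs whose labels lie below $v$. The set $U_v$ of \emph{ports} consists of $s$, $t$, and the vertices of $D_v$ that are incident to an arc outside $D_v$. At a leaf, we make all vertices of $D_v$ ports as well. The layout has \emph{width} $w$ if $|U_v|\le w$ for all $v$, and we denote its depth by $h$.

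\subsection{Technical overview}

We first replace the equilibrium constraint by a \emph{certificate}. This is a vector $u$ of loads that can carry a unit $s$--$t$ flow and whose total cost is close to the $s$--$t$ distance under the prices $c(u)$. We then search for a design together with a certificate by dynamic programming over the layout.

A subgraph $D_v$ interacts with the rest of $D$ through the net flows and the distance labels at its ports. Rounding these numbers directly requires precision $1/\mathrm{poly}(n)$, since errors accumulate along paths, and this leads to tables of size $n^{\Ord(w)}$. One can instead record the port-to-port demands and distances. These tolerate relative errors of order $1/h$, but there are $w^2$ of them.

We obtain both low precision and $\Ord(w)$ numbers by adapting the precision to the partial solution. A net flow across a cut must be known accurately only if the partial solution has little capacity across that cut. A maximum spanning tree identifies $w-1$ cuts that suffice for this purpose. Likewise, distance labels are described by their order and their consecutive gaps. These short descriptions only decide which partial solutions are interchangeable. Each partial solution that we keep retains its full matrices, and the precision is chosen afresh at each node.

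\subsection{Certificates}

Let $\delta=\eps^2/(16p)$. A design $\theta$ and a vector $u\in\R_+^n$ form a \emph{certificate at level $\ell>0$} if
\begin{equation}\label{eq:cert}
\ip{\lambda}{u}\ge\sigma(\lambda)\ \text{ for all }\lambda\in\R_+^n,\qquad
\sigma(c(u;\theta))\ge\ell,\qquad
\ip{c(u;\theta)}{u}\le(1+\delta)\ell .
\end{equation}

\begin{lem}\label{lem:cert}
If $(\theta,u)$ is a certificate at level $\ell$, then every equilibrium of $\theta$ has social cost at most $(1+\eps)\ell$.
\end{lem}

The vector $u$ may be far from every equilibrium, and no strong convexity is needed. All results of this section are proved in Appendix~\ref{app:main}.

\subsection{Flow classes and rounded potentials}

Fix $\beta,\tau\in(0,1/2]$ and a set $U$ with $2\le|U|\le w$. Let $\Mcal(U)$ be the set of matrices in $[0,2]^{U\times U}$ with zero diagonal. For any matrix $M$ on $U$ and any $X\subseteq U$, define the capacity and the net flow of the cut $X$ by
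\[
M(X)=\sum_{a\in X,\ b\in U\setminus X}M_{ab},\qquad \partial M(X)=M(X)-M(U\setminus X).
\]
A \emph{flow class} is specified by a spanning tree $T$ on $U$ with oriented edges and, for each $e\in T$, a scale $\mu_e\in\{\tau,2\tau,4\tau,\dots\}\cap[0,3]$ and an integer $k_e$ with $|k_e|\le2w^2/\beta+1$. Let $X_e$ be the component of $T-e$ that contains the tail of $e$. The class is the polytope
\[
Q=\bigl\{M\in\Mcal(U):\ M_e+\tau\ge\mu_e\ \text{ and }\ k_e\beta\mu_e\le\partial M(X_e)\le(k_e+1)\beta\mu_e\ \text{ for all }e\in T\bigr\}.
\]

\begin{lem}\label{lem:flow}
The flow classes cover $\Mcal(U)$. If $N$ and $M$ lie in a common class, then
\[
\partial N(X)\le(1+\beta)M(X)+w\tau\qquad\text{for all }X\subseteq U.
\]
\end{lem}

A \emph{rounded potential} is a function $\hat\pi:U\to\R_+$ with minimum $0$ whose sorted values have consecutive gaps in $\{0,\tau,\tau(1+\beta),\tau(1+\beta)^2,\dots\}\cap[0,2]$.

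\begin{lem}\label{lem:pot}
For every $\pi:U\to[0,2]$, there is a rounded potential $\hat\pi$ such that
\[
\frac{(\pi_b-\pi_a)_+}{1+\beta}-w\tau\ \le\ (\hat\pi_b-\hat\pi_a)_+\ \le\ (\pi_b-\pi_a)_+\qquad\text{for all }a,b\in U.
\]
\end{lem}

There are at most $w^{2w}$ oriented trees and $w!$ orderings. Hence the numbers of flow classes and of rounded potentials are both $(w\log(2/\tau)/\beta)^{\Ord(w)}$.

\subsection{Details of Algorithm~\ref{alg:main}}

We use the parameters
\[
\gamma=\frac{\delta}{24p},\qquad \beta=\frac{\gamma}{h+1},\qquad \tau=\frac{\beta}{2nw^2},\qquad
\Gamma=\Bigl\{\frac{\gamma}{2R}(1+\gamma)^j:\ j=0,1,\dots\Bigr\}\cap[0,2].
\]
A \emph{choice} at a node $v$ assigns a pair $(\theta_i,u_i)\in\Theta_i\times\Gamma$ to each leaf $i$ below $v$. It has an expense $\sum_iE_i(\theta_i)$, a \emph{share} $g=\sum_i(u_ic_i(u_i;\theta_i)+\tau)$, and a matrix $L$ of distances between the ports in $D_v$ under the prices $c_i(u_i;\theta_i)$. It \emph{respects} $\hat\pi$ if $L_{ab}\ge(\hat\pi_b-\hat\pi_a)_+$ for all $a,b\in U_v$.

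A \emph{record} is a choice together with a matrix $M\in\Mcal(U_v)$, which lists demands that the choice can serve. The algorithm builds records from \emph{candidates}. A candidate is a choice together with a polytope $P\subseteq\Mcal(U_v)$, defined as follows.
\begin{itemize}
\item At leaf $i$, each pair $(\theta_i,u_i)$ gives a candidate. Its polytope consists of the matrices $M$ that are supported on the arcs $e$ with label $i$ and satisfy $\sum_e\kappa_eM_e\le u_i$.
\item At a node with children $v'$ and $v''$, each pair of records stored at $v'$ and $v''$ gives a candidate. Its choice is the union of the two choices. Let $M'$ and $M''$ be the two matrices, extended by zeros. The polytope consists of the demand matrices that admit a fractional multicommodity flow in the complete digraph on $U_{v'}\cup U_{v''}$ with capacities $M'+M''$.
\end{itemize}
In the second case, $U_v\subseteq U_{v'}\cup U_{v''}$, and a path can switch between $D_{v'}$ and $D_{v''}$ only at a common port. So $L$ is obtained from the children's distance matrices by a shortest-path computation on at most $2w$ vertices. Choices are stored as pointers to the children's records.

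\begin{algorithm}[tb]
\caption{Approximation scheme for the leader's problem}\label{alg:main}
\begin{algorithmic}[1]
\For{$\ell=\frac12\Flo(1+\gamma)^j$, $j=0,1,2,\dots$}
  \State Use the original cost functions divided by $\ell$, and start with empty tables
  \For{each node $v$ (bottom-up) and each candidate at $v$ with share $g\le2$}
    \For{each flow class $Q$ with $P\cap Q\ne\emptyset$ and each $\hat\pi$ that the candidate respects}
      \State Find a matrix in $P\cap Q$, and round its entries down to multiples of $\tau$ to get $M$\label{step:lp}
      \State Form a record from the candidate's choice and $M$, with key $(Q,\hat\pi,\lfloor\log_{1+\beta}g\rfloor)$
      \State Among the records at $v$ with this key, keep only one of least expense
    \EndFor
  \EndFor
  \If{a record at the root has $M_{st}\ge1$, $L_{st}\ge1$, $g\le1+\delta$, and expense at most $B$}\label{step:accept}
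    \State \Return the design of this record
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Approximation guarantee}

\begin{thm}\label{thm:main}
Consider problem \eqref{eq:problem} under the assumptions of Section~\ref{sec:setting}. Given a diagram that represents $\Ccal$ and a layout of width $w$ and depth $h$, Algorithm~\ref{alg:main} returns a $(1+\eps)$-approximation in time
\[
n_\Theta\,\log^2(2R)\,(pwh/\eps)^{\Ord(w)}.
\]
\end{thm}

The budget is met exactly. The options of a resource need not be ordered or related in any way.

\section{Layouts from decision diagrams and networks}\label{sec:layouts}

\subsection{Finite sets of options}

\paragraph{ZDDs.}
Order the resources as $1,\dots,n$. For $J\subseteq[i]$, the \emph{residual family} of $J$ is $\{S\setminus[i]:S\in\Scal,\ S\cap[i]=J\}$. Let $W_i$ be the set of distinct nonempty residual families at position $i$. Its elements are the nodes of the reduced ZDD, other than $\bot$, that can be reached after deciding the first $i$ resources. This count includes nodes reached by arcs that skip levels. The \emph{width} of the ZDD is $\max_i|W_i|$.

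Take disjoint copies of $W_0,\dots,W_n$ as layers, so that $W_0=\{s\}$ and $W_n=\{t\}$. From each element of $W_{i-1}$, draw an arc of weight $1$ for choosing $i$ and an arc of weight $0$ for omitting $i$, whenever the resulting family is nonempty. Both arcs get label $i$. If they have the same head, subdivide the second into two arcs of weight $0$. This diagram represents $\Ccal$. If the ZDD has width $w$, then a balanced binary tree over the intervals of $[n]$ is a layout of width at most $3w+2$ and depth $\lceil\log_2n\rceil$.

\paragraph{Steiner trees and Hamiltonian cycles.}
Given a path decomposition of width $k$, order the edges by the first bag that contains them. At each position, at most $k+1$ vertices meet both earlier and later edges. A nonempty residual family is determined by the degrees ($0$, $1$, or at least $2$) of these vertices in the chosen edges, their partition into components, and whether a component has already been completed. So the ZDD has width $2^{\Ord(k\log k)}$, and frontier-based search \cite{KIIM17} constructs it in time $2^{\Ord(k\log k)}n$.

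\paragraph{Routing.}
When $\Scal$ consists of the simple $s$--$t$ paths of a network, the network itself is a diagram. Each edge has its own label and weight $1$, and an undirected edge becomes two opposite arcs with the same label. A tree decomposition of width $k$ can be converted into a binary one of width at most $3k+2$ and depth $\Ord(\log n)$ in time $k^{\Ord(1)}n\log n$ \cite{BH98}. Assign each edge to a bag that contains it, and hang the edges of each bag below it in a balanced binary tree. Making the result binary and suppressing superfluous nodes gives a layout of depth $\Ord(\log n)$. The ports of each node, apart from $s$ and $t$, lie in one bag, so the width is at most $3k+5$.

\medskip
We have $(\log n)^{\Ord(w)}\le w^{\Ord(w)}n^{\mathrm o(1)}$, as one sees by distinguishing whether $w\ge(\log n)^{1/3}$. Theorem~\ref{thm:main} thus yields the following.

\begin{cor}\label{cor:main}
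Under the assumptions of Section~\ref{sec:setting}, a $(1+\eps)$-approximation for \eqref{eq:problem} can be computed in time $K\cdot n_\Theta^{1+\mathrm o(1)}\log^2(2R)$, where
\begin{enumerate}
\item[(a)] $K=(pw/\eps)^{\Ord(w)}$ if $\Scal$ is given by a ZDD of width $w$;
\item[(b)] $K=(pk/\eps)^{\Ord(k)}$ if $\Scal$ consists of the simple $s$--$t$ paths of a directed or undirected network given with a tree decomposition of width $k$;
\item[(c)] $K=(p/\eps)^{2^{\Ord(k\log k)}}$ if $\Scal$ consists of the Steiner trees or the Hamiltonian cycles of a network given with a path decomposition of width $k\ge2$.
\end{enumerate}
\end{cor}

\subsection{Continuous capacity allocation}

The experiments of \cite{SN21} use the design space $\{\theta\in\R_+^n:\sum_i\theta_i=n\}$ and the costs
\begin{equation}\label{eq:models}
c_i(x;\theta_i)=d_i\Bigl(1+\frac{Cx}{1+\theta_i}\Bigr)\qquad\text{or}\qquad c_i(x;\theta_i)=d_i\bigl(1+Cx\,\ee^{-\theta_i}\bigr),
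\end{equation}
with $d_i,C>0$. The equality constraint needs some care, because spending a leftover budget can increase the social cost. Appendix~\ref{app:cont} proves the following.

\begin{cor}\label{cor:cont}
Let $\Scal$ be given by a ZDD of width $w$, with $\emptyset\notin\Scal$. Put $\Lambda=1+\ln(1+C)$ and $R=(1+C)\sum_id_i/\min_id_i$. For either model in \eqref{eq:models}, a feasible design whose social cost is within a factor $1+\eps$ of the global minimum can be computed in time $(\Lambda w/\eps)^{\Ord(w)}n^{1+\mathrm o(1)}\log^2(2R)$.
\end{cor}

\section{Lower bounds}\label{sec:lower}

We use the Exponential Time Hypothesis (ETH) in the following equivalent form \cite{IPZ01}: there is a constant $\xi>0$ such that 3-SAT with $m$ clauses cannot be solved in time $\Ord(2^{\xi m})$. Let $|I|$ denote the bit length of an instance.

\begin{thm}\label{thm:lower}
Assume ETH and fix $\rho<4/3$. Consider problem \eqref{eq:problem} with affine costs, at most two options per resource, and zero expenses. None of the following algorithms exists.
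\begin{enumerate}
\item[(a)] A $\rho$-approximation in time $2^{\mathrm o(w)}|I|^{\Ord(1)}$, given a ZDD of width $w$.
\item[(b)] A $(1+\eps)$-approximation scheme in time $\varphi(w)(|I|/\eps)^{\mathrm o(w)}$ for some function $\varphi$, given a ZDD of width $w$.
\item[(c)] A $\rho$-approximation in time $2^{2^{\mathrm o(k)}}|I|^{\Ord(1)}$ for Hamiltonian cycles, given an undirected network and a path decomposition of width $k$.
\item[(d)] A $(1+\eps)$-approximation scheme in time $(|I|/\eps)^{2^{\mathrm o(k)}}$ for Steiner trees, given an undirected network, its terminals, and a path decomposition of width $k$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:lower}. The ZDD is part of the input in (a), so a ZDD of small \emph{size} does not make the leader's problem tractable. The constant $4/3$ is best possible on our instances: choosing the cheapest option for every resource achieves it, by the price-of-anarchy bound for affine costs \cite{RT04}. In (c) and (d), a best response takes only $2^{\Ord(k\log k)}n$ time, so the leader pays one more exponential than the followers.

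\section{Conclusion and discussion}

For the social-cost objective and costs satisfying \eqref{eq:growth}, bounded ZDD width gives an almost-linear-time approximation scheme for the leader's global optimum. Under ETH, the dependence on the width is optimal up to a factor $\log w$ in the exponent for fixed $p$ and $\eps<1/3$. It remains open whether that factor can be removed, and whether the inner exponent for Steiner trees and Hamiltonian cycles is of order $k$ or $k\log k$.

Our results have several limitations. The algorithm is of theoretical interest: the sizes reported in \cite{SN21} imply that the ZDDs of their four main networks have width above $30$, which is far beyond its practical reach. Objectives other than the social cost are not covered. The lower bounds concern finite sets of options, and we do not claim them for the specific models \eqref{eq:models}. Finally, the lower bound for Steiner trees uses an inverse-polynomial $\eps$, so a better dependence on $k$ may be possible for constant $\eps$.

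\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\section{Extension to asymmetric CCGs}\label{app:asym}

Consider $r$ populations with strategy sets $\Scal^1,\dots,\Scal^r$ and positive masses $m^1,\dots,m^r$ that sum to $1$. The load polytope is $\Ccal=\sum_jm^j\,\mathrm{conv}\{\mathbf 1_S:S\in\Scal^j\}\subseteq[0,1]^n$, and equilibria are again characterized by $\ip{c(y)}{y}=\sigma(c(y))$. The argument in Section~\ref{sec:setting} gives the lower bound $\Flo=(\min_jm^j/n)^{p+1}c_{\min}$.

Suppose each population has a diagram, and that one tree is a layout of width $w$ for all of them. Multiply the weights of the $j$-th diagram by $m^j$, and identify its sink with the source of the next diagram. The simple $s$--$t$ paths of the result are the concatenations of one simple path from each diagram, so the result represents $\Ccal$. The same tree is a layout of width at most $rw$. The proof of Theorem~\ref{thm:main} uses only that $\Ccal\subseteq[0,1]^n$ is represented by a diagram. Therefore Corollary~\ref{cor:main}(a) holds with $rw$ in place of $w$ for $r$ ZDDs with a common resource order. Likewise, Corollary~\ref{cor:main}(b) holds with $rk$ in place of $k$ for $r$ origin--destination pairs.

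\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
We omit $\theta$. Let $y$ be an equilibrium, let $F=\ip{c(y)}{y}=\sigma(c(y))$, and put $\alpha=\eps/(4p)$. Convexity and the first condition in \eqref{eq:cert} give $f(u)\ge f(y)+\ip{c(y)}{u-y}\ge f(y)$. Convexity and the other two conditions then give
\[
f((1-\alpha)y)\ge f(u)+\ip{c(u)}{(1-\alpha)y-u}\ge f(y)+(1-\alpha)\ell-(1+\delta)\ell .
\]
On the other hand, by convexity and \eqref{eq:growth},
\[
f(y)-f((1-\alpha)y)\ge\alpha\ip{c((1-\alpha)y)}{y}\ge\alpha(1-\alpha)^pF.
\]
Hence $F\le(1+\delta/\alpha)(1-\alpha)^{-p}\ell\le\frac{1+\eps/4}{1-\eps/4}\,\ell\le(1+\eps)\ell$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
Given $M\in\Mcal(U)$, choose an oriented spanning tree $T$ that maximizes $\sum_{e\in T}M_e$. Every entry that crosses the cut $X_e$, in either direction, is at most $M_e$, since otherwise it could replace $e$. Choose $\mu_e$ with $\mu_e\le M_e+\tau<2\mu_e$. Then $|\partial M(X_e)|\le2w^2\mu_e$, so a suitable $k_e$ exists. Thus the classes cover $\Mcal(U)$.

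Now let $N$ and $M$ lie in a common class with tree $T$. Let $Z$ be the signed matrix supported on $T$ with $Z_e=\partial N(X_e)-\partial M(X_e)$. Then
\[
|Z_e|\le\beta\mu_e\le\beta M_e+\tau .
\]
The only tree edge that crosses $X_e$ is $e$, so $\partial Z(X_e)=Z_e$. The set functions $\partial N$ and $\partial(M+Z)$ are additive, vanish on $U$, and agree on each $X_e$. The incidence vectors of $U$ and the sets $X_e$ span $\R^U$, so $\partial N=\partial(M+Z)$.

Fix $X\subseteq U$ and consider the terms of $\partial(M+Z)(X)$. A tree edge that leaves $X$ contributes at most $(1+\beta)M_e+\tau$. A tree edge that enters $X$ contributes $-(M_e+Z_e)\le\tau$, because $\beta\le1$. Any other pair contributes $M_e$ if it leaves $X$, and at most $0$ otherwise. Summing proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
Sort $U$ by $\pi$, and round each consecutive gap $x$ down to the nearest allowed gap $\hat x$. Then $x/(1+\beta)-\tau\le\hat x\le x$. Let $\hat\pi$ consist of the partial sums of the rounded gaps. If $b$ follows $a$ in the order, add these inequalities over the gaps between them. Otherwise both positive parts vanish.
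\end{proof}

The next two lemmas concern one iteration of the outer loop of Algorithm~\ref{alg:main}.

\begin{lem}\label{lem:sound}
If a record at the root has $M_{st}\ge1$, $L_{st}\ge1$, and $g\le1+\delta$, then its choice $(\theta,u)$ is a certificate at level $\ell$ for the original costs.
\end{lem}

\begin{proof}
We claim that, for every record at a node $v$, the demands $M_{ab}$ can be routed simultaneously along walks in $D_v$ with load at most $u_i$ on each label $i$. This holds at the leaves by definition. At an internal node, replace the flow on each pair $(a,b)$ by a proportional part of the children's routings from $a$ to $b$. The children have disjoint labels, so the load bounds persist. Rounding $M$ down preserves the claim.

At the root, we obtain an $s$--$t$ flow of value at least $1$ and load at most $u$. Under any $\lambda\in\R_+^n$, each $s$--$t$ walk has length at least $\sigma(\lambda)$, so $\ip{\lambda}{u}\ge\sigma(\lambda)$. The other conditions in \eqref{eq:cert} follow from $L_{st}=\sigma(c(u;\theta))/\ell$ and $g\ge\ip{c(u;\theta)}{u}/\ell$.
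\end{proof}

\begin{lem}\label{lem:complete}
Let $\theta^*$ be a design with $\ee^{2\gamma}\ell\le F(\theta^*)\le\ee^{3\gamma}\ell$. Then some record at the root has $M_{st}\ge1$, $L_{st}\ge1$, $g\le1+\delta$, and expense at most $E(\theta^*)$.
\end{lem}

\begin{proof}
We use the costs divided by $\ell$. Since $\ell\ge\Flo/2$, they satisfy $\sum_ic_i(1;\theta_i^*)\le2R$. Let $y$ be an equilibrium of $\theta^*$, and let $u_i^*$ be the least element of $\Gamma$ that is at least $\ee^{2\gamma}y_i$. Either $u_i^*\le\ee^{3\gamma}y_i$ or $u_i^*=\gamma/(2R)$. By \eqref{eq:growth}, the share of $(\theta^*,u^*)$ is at most
\[
\ee^{3\gamma(p+1)}\ee^{3\gamma}+\gamma+n\tau\le\ee^{9p\gamma}+2\gamma\le\ee^{11p\gamma}.
\]
By monotonicity, $\sigma(c(u^*;\theta^*))\ge\sigma(c(y;\theta^*))\ge\ee^{2\gamma}$.

Define $\Phi_{-1}=\ee^{2\gamma}\le2$ and $\Phi_j=\Phi_{j-1}/(1+\beta)-\beta$. As $(h+1)\beta=\gamma$, we have $\Phi_h\ge\ee^{\gamma}-\gamma\ge1$. Moreover, $(1+\beta)^{h+1}\ee^{11p\gamma}\le\ee^{12p\gamma}\le1+\delta$.

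Leaves have height $0$. Let $\Fcal_j$ be the set of maximal nodes of height at most $j$. The subgraphs $D_v$ with $v\in\Fcal_j$ partition the arcs of $D$. Selecting one stored record for each $v\in\Fcal_j$, with matrix $M^v$, determines a full choice $(\theta,u)$. It also determines a \emph{port network}, in which each $v\in\Fcal_j$ owns an arc $(a,b)$ of capacity $M^v_{ab}$ for all distinct $a,b\in U_v$. We show by induction on $j=0,\dots,h$ that there is a selection with the following properties.
\begin{enumerate}
\item[(I1)] The port network carries an $s$--$t$ flow of value $\Phi_j$.
\item[(I2)] $\sigma(c(u;\theta))\ge\Phi_j$.
\item[(I3)] The total share is at most $(1+\beta)^{j+1}\ee^{11p\gamma}$, and the total expense is at most $E(\theta^*)$.
\end{enumerate}
The case $j=h$ is the lemma, since the only ports of the root are $s$ and $t$.

Fix $j$ and put $\Phi=\Phi_{j-1}$. Call $v\in\Fcal_j$ \emph{new} if its height is $j$, and \emph{old} otherwise. Old nodes belong to $\Fcal_{j-1}$ and keep their records. Each new node has a \emph{current candidate}. For $j=0$ it is $(\theta_i^*,u_i^*)$, and for $j\ge1$ it is formed from the records selected at the two children, which lie in $\Fcal_{j-1}$.

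\emph{Step 1: demands.} We construct matrices $N^v\in\Mcal(U_v)$ for $v\in\Fcal_j$. For new $v$, the matrix $N^v$ will lie in the polytope of the current candidate, and for old $v$ it will satisfy $N^v\le M^v$. In addition,
\begin{equation}\label{eq:net}
\sum_{v\in\Fcal_j}\partial N^v(X\cap U_v)=\Phi\qquad\text{for every vertex set $X$ with $s\in X$ and $t\notin X$.}
\end{equation}
For $j=0$, write $y$ as a convex combination of loads of simple $s$--$t$ paths and scale this flow by $\Phi$. Let $N^i$ be its restriction to the arcs with label $i$. Its entries are at most $\Phi\le2$, and its load is $\ee^{2\gamma}y_i\le u_i^*$.

For $j\ge1$, take a flow of value $\Phi$ along simple $s$--$t$ paths in the previous port network. For old $v$, let $N^v$ be the flow on the arcs that $v$ owns. For new $v$, consider the maximal subpaths that consist of arcs owned by the children of $v$. An endpoint of such a subpath is $s$, $t$, or a vertex that $D_v$ shares with the rest of $D$, so it lies in $U_v$. Let $N^v_{ab}\le\Phi$ be the total flow on these subpaths from $a$ to $b$. The subpaths show that $N^v$ lies in the polytope. In both cases, the matrices $N^v$ together form an $s$--$t$ flow of value $\Phi$, which gives \eqref{eq:net}.

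\emph{Step 2: exchange.} For a vertex $a$ of $D$, let $\pi_a$ be the minimum of $\Phi$ and the distance from $s$ to $a$ under the current full choice. Then $\pi_s=0$ and $\pi_t=\Phi$, and every path from $a$ to $b$ has length at least $(\pi_b-\pi_a)_+$.

For each new $v$, choose a flow class $Q^v$ containing $N^v$, and obtain $\hat\pi^v$ by applying Lemma~\ref{lem:pot} to $\pi$ on $U_v$. The current candidate respects $\hat\pi^v$, its polytope meets $Q^v$, and its share $g$ is at most $1+\delta\le2$. So the table of $v$ holds a record with key $(Q^v,\hat\pi^v,\lfloor\log_{1+\beta}g\rfloor)$. Select this record. Its share is at most $(1+\beta)g$, and its expense is at most that of the current candidate. This proves (I3).

\emph{Step 3: cuts.} For new $v$, the selected matrix $M^v$ arises from a member of $Q^v$ by decreasing each entry by at most $\tau$. Lemma~\ref{lem:flow} gives
\[
M^v(X\cap U_v)\ge\frac{\partial N^v(X\cap U_v)}{1+\beta}-2w^2\tau .
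\]
This also holds for old $v$, because then $M^v(X\cap U_v)\ge\max\{0,\partial N^v(X\cap U_v)\}$. Sum over the at most $n$ nodes of $\Fcal_j$ and use \eqref{eq:net}. Every $s$--$t$ cut of the new port network has capacity at least $\Phi/(1+\beta)-2nw^2\tau=\Phi_j$. The max-flow min-cut theorem proves (I1).

\emph{Step 4: distances.} Split a simple $s$--$t$ path of $D$ into maximal subpaths that each lie in one $D_v$ with $v\in\Fcal_j$. Their endpoints are ports, so there are at most $nw$ subpaths. Under the new choice, a subpath from $a$ to $b$ has length at least $(\hat\pi^v_b-\hat\pi^v_a)_+$ if $v$ is new, and at least $(\pi_b-\pi_a)_+$ if $v$ is old. Either bound is at least $(\pi_b-\pi_a)/(1+\beta)-w\tau$. The sum telescopes, so the path has length at least $\Phi/(1+\beta)-nw^2\tau\ge\Phi_j$. This proves (I2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\ell^*$ be the largest level of the outer loop that is at most $\ee^{-2\gamma}\OPT$. It exists because $\ee^{2\gamma}\le2$, and it satisfies $\OPT\le\ee^{3\gamma}\ell^*$. By Lemma~\ref{lem:complete}, applied to an optimal design, the algorithm stops at some level $\ell\le\ell^*$. The returned design meets the budget, and Lemmas~\ref{lem:sound} and~\ref{lem:cert} bound its social cost by $(1+\eps)\ell\le(1+\eps)\OPT$.

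The algorithm tries $\Ord(\log(2R)/\gamma)$ levels. Shares of stored records lie in $[\tau,2]$, and $n\le2^h$. So each node has at most $K=(w\log(2/\tau)/\beta)^{\Ord(w)}=(pwh/\eps)^{\Ord(w)}$ keys. At each level, the leaves have $n_\Theta|\Gamma|$ candidates in total, where $|\Gamma|=\Ord(\log(2R/\gamma)/\gamma)$. Each of the $n-1$ internal nodes has at most $K^2$ candidates. Every candidate is tested against at most $K$ pairs $(Q,\hat\pi)$. The linear program in Step~\ref{step:lp} has $w^{\Ord(1)}$ variables and constraints. At internal nodes its data have $\Ord(\log(1/\tau))$ bits, so it is solved in time $(w\log(1/\tau))^{\Ord(1)}$. At a leaf, it suffices to minimize $\sum_e\kappa_eM_e$ over the matrices in $Q$ with the required support. The constraint matrix of this program has entries in $\{0,\pm1\}$, so Tardos's strongly polynomial algorithm (\emph{Oper. Res.}, 34(2), 1986) solves it in $w^{\Ord(1)}$ operations, whatever the weights are. Multiplying these bounds gives the stated running time.
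\end{proof}

\section{Proof of Corollary~\ref{cor:cont}}\label{app:cont}

Here $p=1$, and every design has social cost at least $\Flo=\min_id_i$. For $x\in[0,1]$, the function $\ln c_i(x;\theta_i)$ is $\Lambda$-Lipschitz in $\ln(1+\theta_i)$. Indeed, the absolute derivative is at most $1$ in the first model, and at most $(1+\theta_i)\min\{1,(1+C)\ee^{-\theta_i}\}\le\Lambda$ in the second. It follows that
\begin{equation}\label{eq:stable}
\max_i\Bigl|\ln\frac{1+\theta'_i}{1+\theta_i}\Bigr|\le\frac{\delta}{4\Lambda}\quad\Longrightarrow\quad F(\theta')\le(1+\eps)F(\theta).
\end{equation}
To see this, let $y$ be an equilibrium of $\theta$. The prices $c_i(y_i;\theta'_i)$ and $c_i(y_i;\theta_i)$ differ by a factor of at most $\ee^{\delta/4}$, and $\ee^{\delta/2}\le1+\delta$. So $(\theta',y)$ is a certificate at level $\ee^{-\delta/4}F(\theta)$, and Lemma~\ref{lem:cert} applies.

Set $\gamma=\delta/(24\lceil\Lambda\rceil)$, and define $\beta$, $\tau$, and $\Gamma$ accordingly. The correctness proof in Appendix~\ref{app:main} uses only $\gamma\le\delta/(24p)$. Take $\Theta_i=\{0,\gamma,\gamma(1+\gamma),\gamma(1+\gamma)^2,\dots\}\cap[0,n]$, $E_i(\theta_i)=\theta_i$, and $B=n$. Let $\theta^*$ be a continuous optimum rounded down to these options. Rounding changes each $1+\theta_i$ by a factor of at most $1+\gamma$, so $F(\theta^*)$ is within a factor $1+\eps$ of the minimum by \eqref{eq:stable}. Also, $(1-2\gamma)n\le E(\theta^*)\le n$.

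We modify Algorithm~\ref{alg:main} in three ways. Candidates with expense $E>n$ are discarded. Each key also contains $\lfloor\log_{1+\beta}E\rfloor$, with a separate symbol for $E=0$. Step~\ref{step:accept} additionally requires $E\ge(1-3\gamma)n$. The number of keys grows by a factor $\Ord(\log(n/\gamma)/\beta)$.

In the proof of Lemma~\ref{lem:complete}, each of the $h+1$ rounds now decreases the total expense by a factor of at most $1+\beta$. The final expense is thus at least $\ee^{-\gamma}E(\theta^*)\ge(1-3\gamma)n$. Hence the algorithm returns a design $\theta$ with $F(\theta)\le(1+\eps)F(\theta^*)$ and $(1-3\gamma)n\le E(\theta)\le n$. Multiply $\theta$ by $n/E(\theta)\le\ee^{6\gamma}\le\ee^{\delta/(4\Lambda)}$. The result is feasible, and by \eqref{eq:stable} it is within a factor $(1+\eps)^3$ of the minimum. Replacing $\eps$ by $\eps/7$ and noting that $n_\Theta=\Ord(n\log(n/\gamma)/\gamma)$ completes the proof. \qed

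\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{A common gadget}

Consider $\nu$ Boolean variables, and identify an assignment $x$ with its set of $\nu$ true literals. The game has resources $\ra$ and $\rb$, whose costs equal their loads, and a resource $\rc$ of constant cost $1$. Each literal is a resource with two options, \emph{open} (constant cost $0$) and \emph{closed} (constant cost $2$). There may be further \emph{fixed} resources with constant nonnegative costs. We are given a family of \emph{tests}. A test is a set of literals and fixed resources, and its \emph{value} is the total cost of its fixed resources. The strategies have three types:
\[
\text{(A) }\{\ra,\rc\}\cup x\ \text{ for an assignment }x,\qquad
\text{(B) }\{\rb,\rc\},\qquad
\text{(Z) }\{\ra,\rb\}\cup T\ \text{ for a test }T.
\]
Let $z(x)$ be the minimum of $1/2$ and the values of all tests whose literals are contained in $x$.

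\begin{lem}\label{lem:gadget}
If $z(x)=1/2$, then the design that opens exactly the literals of $x$ has social cost $3/2$. Conversely, let $\theta$ be any design, and let $x$ be an assignment with the fewest closed literals. Then $2-z(x)\le F(\theta)\le2$.
\end{lem}

\begin{proof}
For the first claim, put mass $1/2$ on $\{\ra,\rc\}\cup x$ and mass $1/2$ on $\{\rb,\rc\}$. Both strategies cost $3/2$, and no strategy of type A is cheaper. A strategy of type Z contains a closed literal or has a test of value at least $1/2$, so it costs at least $3/2$.

For the converse, let $y$ be an equilibrium. Strategy B shows $F(\theta)\le2$. Since $y_\ra+y_\rb+y_\rc=2$, we have $F(\theta)\ge y_\ra^2+y_\rb^2+y_\rc\ge3/2$. So assume $z=z(x)<1/2$, and let $\lambda$ be the total cost of the literals of $x$. Some strategy of type Z costs at most $y_\ra+y_\rb+\lambda+z$, while every strategy of type A costs at least $y_\ra+1+\lambda$. If type A is used, this gives $y_\rb\ge1-z$. Otherwise $y_\rb=1$. If type B is used, then $F(\theta)=1+y_\rb$. Otherwise $y_\ra=1$, and every used strategy costs at least $1+y_\rb$. In all cases, $F(\theta)\ge2-z$.
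\end{proof}

The assignment $x$ in the lemma is easy to read off from $\theta$. We assume below that every variable occurs in a clause, so $\nu\le3m$.

\subsection{Parts (a) and (b)}

\paragraph{Part (a).}
Given a 3-CNF formula with $m$ clauses, create one test for each clause, consisting of the negations of its literals. Then $z(x)=1/2$ if $x$ satisfies the formula, and $z(x)=0$ otherwise. If the formula is satisfiable, a $\rho$-approximation has social cost below $2$, and Lemma~\ref{lem:gadget} extracts a satisfying assignment from it.

Order the resources with $\ra,\rb,\rc$ first and with the two literals of each variable adjacent. The first three resources determine the type of a strategy. At each later position, type A has at most two residual families, type B has one, and type Z has at most $m$. So the ZDD has width at most $m+3$ and can be built in polynomial time. The algorithm in (a) would solve 3-SAT in time $2^{\mathrm o(m)}$.

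\paragraph{Part (b).}
We reduce from 1-in-3 SAT, where each clause must have exactly one true literal. ETH applies to this problem too: a clause $l_1\vee l_2\vee l_3$ can be replaced by the 1-in-3 clauses $(\bar l_1,a,b)$, $(l_2,b,c)$, and $(\bar l_3,c,d)$ with four fresh variables.

Fix a constant $q$, and split the $m$ clauses into $q$ blocks of size at most $\lceil m/q\rceil$. Give the clauses of each block the weights $1,4,4^2,\dots$. Let $\Omega_j$ be the total weight of block $j$, and let $\omega_j(l)$ be the total weight of the occurrences of literal $l$ in it. Both are less than $W=4^{\lceil m/q\rceil}$. No carries occur in base $4$, so $x$ is a solution if and only if $\sum_{l\in x}\omega_j(l)=\Omega_j$ for all $j$.

Put $\eta=1/(4\nu W)$. For each block $j$ and each sign $\pm$, create a fixed \emph{marker} resource of cost $1/4\mp\eta\Omega_j$ and, for each literal $l$, a fixed resource $(l,j,\pm)$ of cost $1/(4\nu)\pm\eta\omega_j(l)$. These costs are nonnegative. For each $x$, $j$, and sign, create the test that consists of $x$, the marker, and the resources $(l,j,\pm)$ with $l\in x$. Its value is
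\[
\tfrac12\pm\eta\Bigl(\sum_{l\in x}\omega_j(l)-\Omega_j\Bigr).
\]
Hence $z(x)=1/2$ for solutions and $z(x)\le1/2-\eta$ otherwise. By Lemma~\ref{lem:gadget}, a $(1+\eta/2)$-approximation yields a solution whenever one exists.

Order the resources with $\ra,\rb,\rc$ and the markers first, and then variable by variable. The initial resources determine one of $2q+2$ subfamilies of strategies, and each subfamily has at most two residual families at each position. So the width is at most $4q+4$, and the instance can be built in time polynomial in $m$. The algorithm in (b) would take time $2^{(m/q)\cdot\mathrm o(q)}m^{\Ord(1)}$ for each fixed $q$. For large $q$, this contradicts ETH.

\subsection{Parts (c) and (d)}

We start from the game of part (a) and describe its strategies by a CNF formula $\psi$. The formula has a variable $\chi_i$ for each resource $i$, and $q=\lceil\log_2(m+2)\rceil$ \emph{index} variables that encode a number $j\in\{0,\dots,2^q-1\}$. Let $H_j$ be the clause on the index variables that is false exactly at $j$. The clauses of $\psi$ are the following:
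\begin{itemize}
\item $H_0\vee\chi_\ra$, $H_0\vee\chi_\rc$, and $H_0\vee\chi_l\vee\chi_{\bar l}$ for each pair of opposite literals $l,\bar l$;
\item $H_j\vee\chi_i$ for $1\le j\le m$ and each resource $i$ of the $j$-th strategy of type Z;
\item $H_j\vee\chi_\rb$ and $H_j\vee\chi_\rc$ for $j>m$.
\end{itemize}
The sets $\{i:\chi_i\text{ is true}\}$ that arise from models of $\psi$ are exactly the supersets of strategies. Allowing supersets does not change $\sigma$ on $\R_+^n$. So equilibria remain equilibria, and $F(\theta)$ is unchanged. Partition the non-index variables into the \emph{groups} $\{\chi_\ra\}$, $\{\chi_\rb\}$, $\{\chi_\rc\}$, and $\{\chi_l,\chi_{\bar l}\}$. Each clause meets exactly one group. We list the clauses group by group.

\paragraph{Part (c).}
We apply the textbook reduction \cite{Sip12} to $\psi$. Each variable gets a \emph{row}, which is a path with arcs in both directions. From left to right, it consists of an end vertex, a separator, then a pair of vertices $(a,a')$ followed by a separator for each clause containing the variable, and finally another end vertex. The pairs follow the order of the clauses. Arrange the rows cyclically, with the index rows first and the others group by group. Between consecutive rows, put a junction with arcs from both ends of the earlier row and to both ends of the later row. Each clause gets a vertex $o$, with a detour $a\to o\to a'$ at the pair of each positive occurrence, and a detour $a'\to o\to a$ at the pair of each negative occurrence.

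A Hamiltonian cycle joins each separator to both of its neighbors. It therefore joins the two vertices of each pair either directly or through their clause vertex. So it traverses each row in one direction, and we read left-to-right as true. A clause vertex can be visited only from a row whose direction satisfies the clause. Conversely, every model of $\psi$ gives a Hamiltonian cycle. Let the arc from the preceding junction to the left end of the row of $\chi_i$ have the options of resource $i$, and give all other arcs cost $0$. That arc is used exactly when $\chi_i$ is true, so every design has the same social cost as in part (a).

To obtain a path decomposition, sweep through the clauses. Keep all ends and junctions of the index rows in every bag. Add the ends and junctions of the rows of the current group, the current clause vertex, and, in each index row and each row of the current group, the current pair and separators. The bags have size $\Ord(q)$. Finally, replace each vertex $v$ by an undirected path $v^{\mathrm{in}}v^{\mathrm{mid}}v^{\mathrm{out}}$, and each arc $(u,v)$ by the edge $u^{\mathrm{out}}v^{\mathrm{in}}$. This preserves Hamiltonian cycles and triples the bag sizes. Thus $k=\Ord(\log m)$, and the algorithm in (c) would solve 3-SAT in time $2^{m^{\mathrm o(1)}}m^{\Ord(1)}$.

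\paragraph{Part (d).}
Add to $\psi$ the clause $\chi\vee\bar\chi$ for each of its variables $\chi$, including the index variables. Let $n_1$ and $n_2$ be the resulting numbers of variables and clauses. The network has a root, a vertex for each literal of $\psi$, and a vertex for each clause. The root and the clause vertices are the terminals. Join the root to each literal by an edge of constant cost $3$, and join each clause to its literals by edges of constant cost $6$. On the edge from the root to the positive literal $\chi_i$, add the cost function of resource $i$, with its options.

A Steiner tree contains at least $n_1$ literal vertices. So it has at least $n_1+n_2$ edges, of which at least $n_2$ meet clause vertices. Its cost, excluding the added functions, is therefore at least $F_0=3n_1+6n_2$, and it is at least $F_0+3$ unless equality holds. Equality means that the tree has exactly one literal of each variable and that all clause vertices are leaves. These literals then form a model of $\psi$ and are all joined directly to the root. Every model arises in this way.

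Social costs in part (a) are at most $2$. So each equilibrium of that game lifts to an equilibrium on the trees attaining equality, and the social cost of $\theta$ becomes $F_0+F(\theta)$. For $\eps=1/(4F_0+8)$, a $(1+\eps)$-approximation of a satisfiable instance has social cost below $F_0+2$ and yields a satisfying assignment. Bags consisting of the root, the index literals, the literals of the current group, and one clause vertex form a path decomposition of width $\Ord(\log m)$. Both $|I|$ and $1/\eps$ are polynomial in $m$, so the algorithm in (d) would solve 3-SAT in time $2^{m^{\mathrm o(1)}}$. \qed

\end{document}
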